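\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Multi}{\mathrm{Mult}}
\newcommand{\reals}{\mathbb R}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\bq}{\mathbf q}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\MSE}{\mathrm{MSE}^*}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Prp}[1]{\Pr\left[#1\right]}
\newcommand{\ex}[1]{\mathbb E\left[#1\right]}
\newcommand{\Var}[1]{\mathrm{Var}\left[#1\right]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

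\title{Sharp Constants for Tolerant Multinomial Uniformity Testing, Entropy and Support Size via Band-Limited Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deciding, from $n$ multinomial observations, whether a distribution on $N\to\infty$ categories is within $\ell_1$ distance $\epsilon_0$ of uniform or at distance at least $\epsilon_1$. For all fixed $0<\epsilon_0<\epsilon_1<2$ we prove that the minimax risk falls from one to zero at $n=(c^*+o(1))N/\log N$, where $c^*$ is the value of a Fourier extremal problem. If $r:=\sqrt{N/(n\log N)}\to0$, $\epsilon_0/r\to\infty$ and $\epsilon_0$ is bounded away from $2$, the critical gap $\epsilon_1-\epsilon_0$ is $(2-\epsilon_0)\beta r$, where $\beta=0.2801\ldots$ is Bernstein's constant. Behind these results is a resolution limit: when $n\sim cN/\log N$, the sample determines the averages $N^{-1}\sum_i\cos(\xi\sqrt{Nq_i})$ for $|\xi|\le2\sqrt c$, and limiting profiles that agree on this band cannot be told apart.

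The method also gives the leading constants in three estimation problems whose rates were known. Whenever $n\log N/N\to\infty$, the minimax mean squared error is asymptotic to $\beta^2N/(n\log N)$ for the distance to uniformity and to $(\gamma N/(n\log N))^2+\log^2N/(4n)$ for the Shannon entropy, where $\gamma$ is an analogue of $\beta$. When $n\sim cN/\log N$ and all nonzero probabilities are at least $1/N$, the minimax root mean squared error for the support size is asymptotic to $\frac12e^{-2\sqrt c}N$.
\end{abstract}

\section{Problem setup}
\label{sec:setup}

Let $\bq=(q_1,\ldots,q_N)$ be an unknown probability vector. We observe the counts
\[
(O_1,\ldots,O_N)\sim\Multi(n,\bq),
\]
and we measure the departure of $\bq$ from uniformity by
\[
D(\bq):=\sum_{i=1}^N|q_i-1/N|.
\]
Given $0\le\epsilon_0<\epsilon_1$, \emph{tolerant uniformity testing} is the problem
\[
H_0:\ D(\bq)\le\epsilon_0\qquad\text{against}\qquad H_1:\ D(\bq)\ge\epsilon_1 .
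\]
Its minimax risk is
\begin{align}
R^*:=\inf_\psi\Big(\sup_{D(\bq)\le\epsilon_0}\Prp{\psi=1\mid\bq}+\sup_{D(\bq)\ge\epsilon_1}\Prp{\psi=0\mid\bq}\Big).
\end{align}
For a real functional $F$ of $\bq$, the minimax mean squared error is
\begin{align}
\MSE(F):=\inf_{\hat F}\sup_{\bq}\ex{(\hat F-F(\bq))^2\mid\bq}.
\end{align}
Tests and estimators may be randomized, and both risks are non-increasing in $n$.

All limits are taken as $N\to\infty$, with $n$ depending on $N$. Logarithms are natural, and
\begin{align}
c_N:=\frac{n\log N}{N}.
\end{align}

\section{Main results}
\label{sec:main}

For $\epsilon_0=0$, the critical sample size has order $\sqrt N/\epsilon_1^2$ \cite{Paninski}. Kipnis \cite{KipnisIT,KipnisCLT} refined this rate to a constant: the risk tends to $2\Phi(-u/2)$ when $n\epsilon_1^2/\sqrt{2N}\to u\in(0,\infty)$, $N=o(n^2)$ and $n=O(N)$. One use of this constant is to choose the number of bins in a calibration test \cite{KipnisWhy}. There $D(\bq)$ is the binned calibration error of a predictive model. Since a fitted model is rarely calibrated exactly, one would like to have the constant for $\epsilon_0>0$.

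A positive tolerance changes the order of the sample size to $N/\log N$, as Valiant and Valiant discovered \cite{VVunseen,VVlinear}. The dependence of the rate on $\epsilon_0$ and $\epsilon_1$ is studied in \cite{JHW,CJKL,KMWB}. The upper and lower bounds in these works differ by at least a constant factor. To our knowledge, it was not known that a leading constant exists. We show that it does, and we identify it.

Let $\Mcal$ be the set of probability measures on $[0,\infty)$ with mean at most one. It is compact in the weak topology. The \emph{profile} of $\bq$ is
\[
\mu_{\bq}:=\frac1N\sum_{i=1}^N\delta_{Nq_i}\in\Mcal .
\]
The functional $D(\mu):=2\int(1-x)_+\dd\mu(x)$ is continuous on $\Mcal$, and $D(\mu_\bq)=D(\bq)$. For finite measures on $[0,\infty)$ and $c>0$, put
\begin{align}
\varphi_\mu(\xi):=\int\cos(\xi\sqrt x)\dd\mu(x),\qquad
d_c(\mu_0,\mu_1):=\max_{0\le\xi\le2\sqrt c}|\varphi_{\mu_0}(\xi)-\varphi_{\mu_1}(\xi)|,
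\end{align}
and write $\mu_0\sim_c\mu_1$ when $d_c(\mu_0,\mu_1)=0$. Define
\begin{align}
\label{eq:cstar}
c^*:=\sup\big\{c>0:\ \mu_0\sim_c\mu_1\text{ for some }\mu_0,\mu_1\in\Mcal\text{ with }D(\mu_0)\le\epsilon_0,\ D(\mu_1)\ge\epsilon_1\big\}.
\end{align}

\begin{thm}
\label{thm:fixed}
Fix $0<\epsilon_0<\epsilon_1<2$. Then $0<c^*<\infty$, and
\[
R^*\longrightarrow
\begin{cases}
1,&\text{if }\limsup c_N<c^*,\\
0,&\text{if }\liminf c_N>c^*.
\end{cases}
\]
\end{thm}

When the gap $\epsilon_1-\epsilon_0$ shrinks, the boundary becomes explicit. Let $\Ecal_\tau$ be the space of entire functions of exponential type at most $\tau$ that are real on $\reals$. Set
\begin{align}
\label{eq:constants}
A(f):=\inf_{G\in\Ecal_1}\sup_{y\in\reals}|f(y)-G(y)|,\qquad
\beta:=A(|y|),\qquad \gamma:=\tfrac14A(y^2\log y^2).
\end{align}
Both constants are positive and finite (Lemma~\ref{lem:dual}). The number $\beta=0.28016\ldots$ is Bernstein's constant \cite{VC,Lubinsky}.

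\begin{thm}
\label{thm:gap}
Suppose that $c_N\to\infty$, and let $r_N:=\sqrt{N/(n\log N)}$.
\begin{enumerate}
\item[(i)] Let $\epsilon_0<\epsilon_1$ depend on $N$, with $\epsilon_0/r_N\to\infty$ and $\limsup\epsilon_0<2$. Then
\[
R^*\longrightarrow
\begin{cases}
1,&\text{if }\displaystyle\limsup\frac{\epsilon_1-\epsilon_0}{(2-\epsilon_0)r_N}<\beta,\\[3mm]
0,&\text{if }\displaystyle\liminf\frac{\epsilon_1-\epsilon_0}{(2-\epsilon_0)r_N}>\beta.
\end{cases}
\]
\item[(ii)] $\displaystyle\MSE(D)=(1+o(1))\,\beta^2\frac{N}{n\log N}$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:gap} places no upper restriction on $n$. The next theorem, from which Theorem~\ref{thm:fixed} is derived, describes what a sample of size $cN/\log N$ reveals about the profile.

\begin{thm}
\label{thm:resolution}
Suppose that $c_N\to c\in(0,\infty)$.
\begin{enumerate}
\item[(i)] There is an estimator $\hat\mu$ with values in $\Mcal$ such that $\sup_\bq\ex{d_c(\hat\mu,\mu_\bq)\mid\bq}\to0$.
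\item[(ii)] Let $\mu_0,\mu_1\in\Mcal$ satisfy $\mu_0\sim_c\mu_1$. There are random probability vectors $\bQ^0,\bQ^1$ such that $\mu_{\bQ^j}\to\mu_j$ weakly in probability for $j=0,1$, while the total variation distance between the mixtures $\ex{\Multi(n,\bQ^0)}$ and $\ex{\Multi(n,\bQ^1)}$ tends to zero.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:functional}
Suppose that $c_N\to c\in(0,\infty)$. For every continuous $F:\Mcal\to\reals$, viewed as the functional $\bq\mapsto F(\mu_\bq)$,
\[
\sqrt{\MSE(F)}\longrightarrow\tfrac12\max\big\{F(\mu_1)-F(\mu_0):\ \mu_0,\mu_1\in\Mcal,\ \mu_0\sim_c\mu_1\big\}.
\]
\end{cor}

The two best known problems at the scale $N/\log N$ are the estimation of entropy and of support size. Neither functional is continuous on $\Mcal$, but the same tools apply. For $\Ent(\bq):=-\sum_iq_i\log q_i$, consistent estimation is possible exactly when $c_N\to\infty$, and the minimax mean squared error then has order $(N/(n\log N))^2+\log^2N/n$ \cite{VVunseen,WYentropy,JVHW}. We obtain its asymptotic value throughout this range.

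\begin{thm}
\label{thm:entropy}
If $c_N\to\infty$, then
\[
\MSE(\Ent)=(1+o(1))\left[\Big(\frac{\gamma N}{n\log N}\Big)^2+\frac{\log^2N}{4n}\right].
\]
\end{thm}

For the normalized support size $\Supp(\bq):=\#\{i:q_i>0\}/N$, we restrict the supremum in $\MSE$, as usual, to vectors whose nonzero entries are at least $1/N$.

\begin{thm}
\label{thm:support}
If $c_N\to c\in(0,\infty)$, then over this class
\[
\sqrt{\MSE(\Supp)}\longrightarrow\tfrac12e^{-2\sqrt c}.
\]
Hence, for fixed $\epsilon\in(0,1/2)$, the smallest $n$ with $\MSE(\Supp)\le\epsilon^2$ is
\[
(1+o(1))\,\frac{N}{4\log N}\log^2\frac1{2\epsilon}.
\]
\end{thm}

For small $\epsilon$, Wu and Yang \cite{WYsupport} had located the constant corresponding to $1/4$ between $1/(2e^2)$ and about $0.40$.

Our proofs follow the scheme of approximation and duality used in \cite{LNS,CaiLow,VVlinear,WYentropy,JVHW}; see \cite{PW} for a general theory up to constant factors. Trigonometric approximation appears in \cite{LNS}, and Bessel smoothing of count statistics in \cite{OSW}. Cai and Low \cite{CaiLow} found Bernstein's constant in the exact risk of estimating the $\ell_1$ norm of a bounded Gaussian mean. The new ingredients here are two inequalities for Poisson counts, Lemmas~\ref{lem:weights} and~\ref{lem:hiding}. Both concern frequencies in the square root of the rate, and they become critical at the same bandwidth $2\sqrt{\log N}$. The first uses Bargmann's integral formula \cite{Bargmann}. The second uses the classical method for approximating functions analytic in a strip \cite{Achieser}. Adding a spread-out common component to both priors is familiar from deconvolution \cite{BT}.

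\begin{remark}
By Bernstein's limit theorem, $\gamma$ is the limit of $L^2$ times the error of best approximation of $x\log x$ on $[0,1]$ by polynomials of degree $L$. The computation in \cite{JVHW} then gives $\gamma\approx0.227$. Our proofs use only the definitions \eqref{eq:constants}. We do not obtain a closed form for $c^*$, nor the testing risk on the boundaries in Theorems~\ref{thm:fixed} and~\ref{thm:gap}.
\end{remark}

\section{Preliminaries}
\label{sec:prelim}

This section collects the tools for Section~\ref{sec:proofs}. Lemmas stated here without proof are proved in Section~\ref{sec:technical}. Throughout, $c_N$ is bounded away from zero, and
\begin{align}
\label{eq:params}
n_\pm:=n\pm n^{2/3},\qquad T_\pm:=\log N\pm\sqrt{\log N},\qquad \tau_\pm:=2\sqrt{T_\pm},\qquad \eta:=e^{-\frac12\sqrt{\log N}}.
\end{align}
Thus $e^{T_-}=\eta^2N$, $e^{-T_+}=\eta^2/N$, and $\eta\log^kN\to0$ for every $k$. The letter $C$ denotes finite constants that depend on none of $N$, $n$ and $\bq$. The \emph{spectrum} of a function is the support of its Fourier transform $\hat f(\xi)=\int f(y)e^{-i\xi y}\dd y$.

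\subsection{Poisson and multinomial sampling}

\begin{lem}
\label{lem:poisson}
Each of the following conversions can be made, up to a total variation error of $e^{-n^{1/3}/4}$, by a randomized map that does not depend on the unknown parameter.
\begin{enumerate}
\item[(i)] From $\Multi(n,\bq)$ to independent counts $\tilde O_i\sim\Pois(n_-q_i)$.
\item[(ii)] From independent counts $\tilde O_i\sim\Pois(\theta_i)$ with $\|\theta\|_1\ge n_+$ to $\Multi(n,\theta/\|\theta\|_1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Independent Poisson counts are multinomial given their total $n'$. For (i), draw $n'\sim\Pois(n_-)$ and, if $n'\le n$, keep a random subsample of size $n'$. For (ii), if $n'\ge n$, keep a random subsample of size $n$. By the Chernoff bound, each procedure fails with probability at most $\exp(-n^{4/3}/(4n))$.
\end{proof}

Each functional considered here has a range of length $O(\log N)$, to which estimators can be clipped. The conversions therefore change mean squared errors by $o(n^{-2})$ and testing risks by $o(1)$. Accordingly, \emph{we prove all upper bounds for independent counts $\tilde O_i\sim\Pois(y_i^2)$, where $y_i:=\sqrt{n_-q_i}$.}

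\subsection{Weighted sums with a band-limited mean}

We use the Phragm\'en--Lindel\"of theorem in the following form \cite[Thm.~6.2.4]{Boas}. If $G$ is analytic and of exponential type at most $\tau$ in the closed upper or lower half-plane, then in that half-plane
\begin{align}
\label{eq:PL}
|G(z)|\le e^{\tau|\Im z|}\sup_{y\in\reals}|G(y)|.
\end{align}

An even function $G\in\Ecal_\tau$ can be written as $G(y)=g(y^2)$ with $g$ entire. Its \emph{weights} are
\begin{align}
\label{eq:weights}
w_m:=\sum_{k=0}^m\binom mk g^{(k)}(0),\qquad m=0,1,\ldots.
\end{align}
They depend linearly on $G$. All our procedures are built from sums $\sum_iw_{\tilde O_i}$. The weights $(m-\lambda)^2-m$ of \cite{KipnisCLT} correspond to $G(y)=(y^2-\lambda)^2$, which has type zero.

\begin{lem}
\label{lem:weights}
Let $T\ge1$, and let $G\in\Ecal_{2\sqrt T}$ be even, with weights $w$. If $y\ge0$ and $X\sim\Pois(y^2)$, then $\ex{w_X}=G(y)$. If in addition $|G(z)-G(y)|\le L(1+|z-y|)^3$ for all real $z$, then
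\[
\Var{w_X}\le CL^2T^4e^T,
\]
where $C$ is universal.
\end{lem}

\subsection{Reduction to a Bayesian setting}

The next lemma says that frequencies above $2\sqrt T$ are almost invisible in a Poisson mixture.

\begin{lem}
\label{lem:hiding}
Let $T\ge4$ and $b:=\sqrt T/2$. Let $Y_0,Y_1$ be real random variables whose characteristic functions agree on $[-2\sqrt T,2\sqrt T]$. Let $Y$ follow the equal mixture of their laws, let $Z$ be independent of $Y$ with density proportional to $(1+|z|)^{-20}$, and put
\[
\Theta_*:=(Y+bZ)^2+b^2 .
\]
Denote by $P_0,P_1,P_*$ the Poisson mixtures with random rates $Y_0^2,Y_1^2,\Theta_*$. Then, with a universal $C$,
\[
|P_1(m)-P_0(m)|\le Ce^{-T/2}P_*(m),\qquad m=0,1,\ldots.
\]
\end{lem}

The dominating law $P_*$ is itself a Poisson mixture, so it can be built into the priors. Suppose that $Y_0,Y_1$, which may depend on $N$, satisfy the assumption of Lemma~\ref{lem:hiding} with $T=T_+$. A \emph{padded copy} of $Y_j^2$ is a random rate that equals a copy of $Y_j^2$ with probability $1-\eta$ and a copy of $\Theta_*$ with probability $\eta$.

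\begin{lem}
\label{lem:padded}
For $j=0,1$, let $\Theta^j\in[0,\infty)^N$ have independent padded copies of $Y_j^2$ in its first $N_1$ coordinates. Let its other coordinates be deterministic and the same for both $j$. Put $S^j:=\|\Theta^j\|_1$ and $\bQ^j:=\Theta^j/S^j$, with $\bQ^j$ uniform if $S^j=0$.
\begin{enumerate}
\item[(i)] The total variation distance between the two mixtures $\ex{\bigotimes_i\Pois(\Theta_i^j)}$ tends to zero.
\item[(ii)] If $\Prp{S^j\ge n_+}\to1$ for $j=0,1$, the same holds for the two mixtures $\ex{\Multi(n,\bQ^j)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Each of the first $N_1$ counts has law $\bar P_j=(1-\eta)P_j+\eta P_*$. By Lemma~\ref{lem:hiding},
\[
\chi^2(\bar P_1\|\bar P_0)\le\sum_m\frac{(P_1(m)-P_0(m))^2}{\eta P_*(m)}\le\frac{Ce^{-T_+}}{\eta}=\frac{C\eta}N .
\]
The $\chi^2$ divergence between the product laws is thus at most $e^{C\eta}-1\to0$. This proves (i), and Lemma~\ref{lem:poisson}(ii) gives (ii).
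\end{proof}

We call $\bQ^0,\bQ^1$ \emph{indistinguishable} when the conclusion of (ii) holds.

\begin{lem}
\label{lem:two}
Let $\bQ^0,\bQ^1$ be indistinguishable.
\begin{enumerate}
\item[(i)] If $\bQ^j$ satisfies $H_j$ with probability tending to one, $j=0,1$, then $R^*\to1$.
\item[(ii)] Suppose that both vectors lie in the parameter class with probability tending to one, and that $(F(\bQ^j)-u_N)/s_N\to a_j$ in probability, for deterministic $u_N$ and $s_N>0$. Then $\liminf\MSE(F)/s_N^2\ge(a_1-a_0)^2/4$.
\end{enumerate}
\end{lem}

\begin{proof}
The rejection probabilities of any test under the two mixtures differ by $o(1)$, which gives (i). For (ii), bound the squared loss from below by the bounded Lipschitz loss $\ell(x):=\min\{x^2,(a_1-a_0)^2\}$. This loss satisfies $\ell(x-a_0)+\ell(x-a_1)\ge(a_1-a_0)^2/2$. Take $x=(\hat F-u_N)/s_N$ and average over the two priors.
\end{proof}

\subsection{Least favorable pairs}

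Letting $\xi\to0$ in $2(1-\cos(\xi\sqrt x))/\xi^2\le x$ shows that two measures with finite first moments that satisfy $\mu_0\sim_c\mu_1$ have the same first moment. They also have the same total mass. The following three lemmas supply the pairs used in our lower bounds.

\begin{lem}
\label{lem:dual}
Let $f(y)=|y|$ or $f(y)=y^2\log y^2$. Then $0<A(f)<\infty$, and for each $\delta>0$ the following exist.
\begin{enumerate}
\item[(i)] An even $G\in\Ecal_1$ with $\sup_y|f(y)-G(y)|\le A(f)+\delta$ and $\sup_y|y|\,|f(y)-G(y)|<\infty$.
\item[(ii)] Symmetric random variables $U_0,U_1$ with finite moments of all orders, whose characteristic functions agree on $[-1,1]$, and for which $\ex{f(U_1)}-\ex{f(U_0)}\ge2A(f)-\delta$.
\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:explicit}
For each $c>0$ there are finite measures $\sigma_0,\sigma_1$ on $[1,\infty)$, both with first moment one, such that $\sigma_0\sim_c\sigma_1+e^{-2\sqrt c}\delta_0$.
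\end{lem}

\begin{lem}
\label{lem:strict}
Let $0<\epsilon_0<\epsilon_1<2$. Then $0<c^*<\infty$. For each $c\in(0,c^*)$ there are $\mu_0,\mu_1\in\Mcal$ with $\mu_0\sim_c\mu_1$, $D(\mu_0)<\epsilon_0$ and $D(\mu_1)>\epsilon_1$.
\end{lem}

\section{Proofs of main results}
\label{sec:proofs}

For $\mu\in\Mcal$ we have $\int\sqrt x\dd\mu\le1$, so $\varphi_\mu$ is $1$-Lipschitz. It follows that $d_c$ is continuous on $\Mcal\times\Mcal$.

\subsection{Proof of Theorem~\ref{thm:resolution} and Corollary~\ref{cor:functional}}
\label{sec:proof-resolution}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
(i) Let $\xi_N:=2\min\{c,n_-T_-/N\}^{1/2}$, so that $\xi_N\to2\sqrt c$. For $0\le\xi\le\xi_N$, the function $G(y)=\cos(\xi y\sqrt{N/n_-})$ belongs to $\Ecal_{\tau_-}$. Let $w$ be its weights. By Lemma~\ref{lem:weights},
\[
\hat\varphi(\xi):=\frac1N\sum_{i=1}^Nw_{\tilde O_i}
\]
has mean $\varphi_{\mu_\bq}(\xi)$ and variance at most $C\eta^2\log^4N$. Take an equally spaced grid of $\lceil\log N\rceil$ points spanning $[0,\xi_N]$. The largest error of $\hat\varphi$ on the grid has second moment at most $C\eta^2\log^5N\to0$.

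Let $\hat\mu\in\Mcal$ minimize the maximum of $|\varphi_{\hat\mu}-\hat\varphi|$ over the grid. On the grid, $|\varphi_{\hat\mu}-\varphi_{\mu_\bq}|$ is at most twice the largest error. The Lipschitz property extends this bound to $[0,2\sqrt c]$ at an additional cost of $o(1)$.

(ii) Put $\lambda:=c/T_+$, so that $N\lambda/n_+\to1$. Let $X_j\sim\mu_j$, and let $\bar x\le1$ be the common mean of $X_0$ and $X_1$. Set $Y_j:=\pm\sqrt{\lambda X_j}$ with an independent fair sign. The characteristic function of $Y_j$ is $\varphi_{\mu_j}(\xi\sqrt\lambda)$, so the two characteristic functions agree on $[-\tau_+,\tau_+]$.

Let $\Theta_1^j,\ldots,\Theta_{N-1}^j$ be independent padded copies of $Y_j^2$. Since $\ex{\Theta_*}\le CT_+$, padding changes each $\Theta_i^j/\lambda$ by at most $C\eta T_+^2=o(1)$ in $L^1$. By the law of large numbers, the empirical measure of these $N-1$ ratios converges weakly to $\mu_j$, and their average converges to $\bar x$, in probability. Give the last category the deterministic rate
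\[
\Theta_N^j:=(1-\bar x+\delta_N)N\lambda,\qquad N^{-1/2}\le\delta_N\to0 .
\]
Then $S^j/(N\lambda)\to1$ in probability, and hence $\mu_{\bQ^j}\to\mu_j$. If $\delta_N$ decays slowly enough, then $\Prp{S^j\ge n_+}\to1$ for both $j$. Lemma~\ref{lem:padded} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:functional}]
The lower bound follows from Theorem~\ref{thm:resolution}(ii) and Lemma~\ref{lem:two}(ii). For the upper bound, fix $\delta>0$ and report the midpoint of the range of $F$ on $\{\mu\in\Mcal:d_c(\mu,\hat\mu)\le\delta\}$. With probability tending to one, uniformly in $\bq$, the error is at most
\[
\tfrac12\max\{F(\mu_1)-F(\mu_0):\ d_c(\mu_0,\mu_1)\le2\delta\}.
\]
The error is always bounded. By compactness, the displayed quantity decreases to the claimed limit as $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
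Lemma~\ref{lem:strict} gives $0<c^*<\infty$. Since the risk is monotone in $n$, we may assume that $c_N\to c\in(0,\infty)$ with $c\ne c^*$.

If $c>c^*$, then $d_c$ is positive on the compact set $\{D\le\epsilon_0\}\times\{D\ge\epsilon_1\}\subset\Mcal\times\Mcal$, so it is at least some $\delta>0$ there. Reject when the $d_c$-distance from $\hat\mu$ to $\{D\le\epsilon_0\}$ exceeds $\delta/2$. By Theorem~\ref{thm:resolution}(i), both error probabilities tend to zero uniformly.

If $c<c^*$, apply Theorem~\ref{thm:resolution}(ii) to the pair in Lemma~\ref{lem:strict}. As $D$ is continuous and the inequalities in that lemma are strict, $\bQ^j$ satisfies $H_j$ with probability tending to one. Lemma~\ref{lem:two}(i) gives $R^*\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Fix a small $\delta>0$, and take $G,U_0,U_1$ from Lemma~\ref{lem:dual} with $f(y)=|y|$.

\emph{Upper bounds.} Put $\tau:=\tau_-$ and $a:=\sqrt{n_-/N}$. Then $2/(a\tau)\sim r_N$ and $n_-D(\bq)=\sum_i|y_i^2-a^2|$. For real $y$,
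\[
|y^2-a^2|=(y+a)|y-a|-(y-a)|y+a|+y^2-a^2 .
\]
We approximate this function by the even function
\[
G_a(y):=\frac{y+a}\tau\,G(\tau(y-a))-\frac{y-a}\tau\,G(\tau(y+a))+y^2-a^2,\qquad G_a\in\Ecal_\tau .
\]
Let $B(y):=|y|-G(y)$, so that $|B(y)|\le\beta+\delta$ and $|yB(y)|\le C$. For $y\ge0$, use $y+a=2a+(y-a)$ in the first term and $|y-a|\le y+a$ in the second. This gives
\[
\big|G_a(y)-|y^2-a^2|\big|\le\frac{2a}\tau|B(\tau(y-a))|+\frac C{\tau^2}.
\]
For $0\le y<a$ we also have $(1-y^2/a^2)|B(\tau(y-a))|\le C/(a\tau)$. Therefore, for all real $y$,
\begin{align}
\label{eq:bias-cell}
\big|G_a(y)-|y^2-a^2|\big|\le\frac{2a}\tau(\beta+\delta)\min\Big\{1,\frac{y^2}{a^2}\Big\}+\frac C{\tau^2}.
\end{align}
Let $w$ be the weights of $G_a$, and set $\hat D:=n_-^{-1}\sum_iw_{\tilde O_i}$. Since $N^{-1}\sum_i\min\{1,Nq_i\}=1-D(\bq)/2$, we obtain, uniformly in $\bq$,
\begin{align}
\label{eq:bias}
\big|\mathbb E[\hat D]-D(\bq)\big|\le(\beta+\delta)\big(1-D(\bq)/2\big)r_N+o(r_N).
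\end{align}
By \eqref{eq:bias-cell}, $|G_a(z)-G_a(y_i)|\le C(1+a+y_i)(1+|z-y_i|)^2$ for real $z$. Lemma~\ref{lem:weights} and $N\le n\log N$ now give
\begin{align}
\label{eq:var}
\mathrm{Var}[\hat D]\le\frac{C(N+n)\,\eta^2N\log^4N}{n_-^2}=o(r_N^2).
\end{align}
As $\delta$ is arbitrary, \eqref{eq:bias} and \eqref{eq:var} prove the upper bound in (ii).

For (i), choose $\delta$ so that eventually $\epsilon_1-\epsilon_0\ge(2-\epsilon_0)(\beta+2\delta)r_N$. Reject when
\[
\hat D>\epsilon_0+(\beta+2\delta)(1-\epsilon_0/2)r_N .
\]
By \eqref{eq:bias}, under either hypothesis the mean of $\hat D$ is on the correct side of this threshold by at least $\delta(1-\epsilon_0/2)r_N-o(r_N)$. Chebyshev's inequality and \eqref{eq:var} give $R^*\to0$.

\emph{Lower bounds.} Let $\epsilon_0$ be as in (i). Now put $\tau:=\tau_+$, $a:=\sqrt{(1+\delta)n/N}$ and $Y_j:=a+U_j/\tau$. The characteristic functions of $Y_0$ and $Y_1$ agree on $[-\tau,\tau]$. Define
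\[
s_N:=\frac{2-\epsilon_0}{a\tau}\sim\frac{(2-\epsilon_0)r_N}{2\sqrt{1+\delta}},\qquad
u_N:=\epsilon_0-s_N\big(\ex{|U_0|}+\delta\big).
\]
Because $\epsilon_0/r_N\to\infty$, we have $0\le u_N\le\epsilon_0$ for large $N$. Let $K:=\lceil N\epsilon_0/2\rceil$ and $N_1:=N-K-1$. Assign independent padded copies of $Y_j^2$ to the first $N_1$ categories. Assign the rate $a^2(1-Nu_N/(2K))$ to each of the next $K$ categories, and the rate $a^2(1+Nu_N/2)$ to the last one.

For $i\le N_1$, let $W_i:=\tau(\Theta_i^j-a^2)/(2a)$. Before padding, $W_i$ is a copy of $U_j+U_j^2/(2a\tau)$, and $a\tau\to\infty$. Since $\ex{|\Theta_*-a^2|}\le C(a\tau+\tau^2)$, padding changes $W_i$ by at most $C\eta\tau^4=o(1)$ in $L^1$. Hence the averages of $W_i$ and of $|W_i|$ converge in probability to $0$ and $\ex{|U_j|}$, respectively. As $N_1/N=1-\epsilon_0/2+o(1)$,
\[
\frac{S^j}{Na^2}=1+o_p(s_N),\qquad
\frac1{Na^2}\sum_{i=1}^N|\Theta_i^j-a^2|=u_N+s_N\ex{|U_j|}+o_p(s_N).
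\]
By the first relation and Lemma~\ref{lem:padded}, $\bQ^0,\bQ^1$ are indistinguishable. The first relation also gives $\|\bQ^j-\Theta^j/(Na^2)\|_1=o_p(s_N)$. Consequently,
\begin{align}
\label{eq:D-limit}
\frac{D(\bQ^j)-u_N}{s_N}\longrightarrow\ex{|U_j|}\quad\text{in probability}.
\end{align}
With probability tending to one, $D(\bQ^0)\le\epsilon_0$ and $D(\bQ^1)\ge\epsilon_0+(2\beta-3\delta)s_N$. Under the first condition in (i), the latter bound eventually exceeds $\epsilon_1$ if $\delta$ is small. Lemma~\ref{lem:two}(i) then gives $R^*\to1$.

For (ii), use this construction with $\epsilon_0=\sqrt{r_N}$. By \eqref{eq:D-limit} and Lemma~\ref{lem:two}(ii),
\[
\liminf\MSE(D)/r_N^2\ge(\beta-\delta/2)^2/(1+\delta).
\]
Let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

\begin{proof}
Fix a small $\delta>0$, and take $G,U_0,U_1$ from Lemma~\ref{lem:dual} with $f(y)=y^2\log y^2$.

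\emph{Upper bound.} Put $\tau:=\tau_-$ and $G_\tau(y):=\tau^{-2}G(\tau y)-y^2\log\tau^2$. Then $G_\tau\in\Ecal_\tau$ and $|G_\tau-f|\le(4\gamma+\delta)/\tau^2$ on $\reals$. With $\ell:=\log(n_-/\sqrt N)$,
\[
\sum_i\big(f(y_i)-\ell y_i^2\big)=n_-\big(\tfrac12\log N-\Ent(\bq)\big).
\]
Estimate this quantity by $\Sigma:=\sum_iw_{\tilde O_i}$, where $w$ are the weights of $G_\tau(z)-\ell z^2$. The absolute bias of $\Sigma$ is at most $(\gamma+\delta/4)N/T_-$.

To bound the variance in a category with $y_i=y$, write
\begin{align}
\label{eq:split}
G_\tau(z)-\ell z^2=\big[G_\tau(z)-G(z)\big]+\big[G(z)-z^2\log(1+y^2)\big]+\big[\log(1+y^2)-\ell\big]z^2 .
\end{align}
The first term is in $\Ecal_\tau$ and is bounded by $C$ on $\reals$. By Lemma~\ref{lem:weights}, its weights have variance at most $C\eta^2N\log^4N$.

The second term is in $\Ecal_1$. On $\reals$ it differs by at most $C$ from $h(z):=z^2\log(z^2/(1+y^2))$. With $t:=z/\sqrt{1+y^2}$ we have $|t|\le1+|z-y|$, and so
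\[
|h'(z)|=2\sqrt{1+y^2}\;|t(1+\log t^2)|\le C(1+y)(1+|z-y|)^2 .
\]
Lemma~\ref{lem:weights} with $T=1$ bounds the corresponding variance by $C(1+y^2)$.

The weights of $z^2$ are $w_m=m$. Summed over the categories, the variances from the third term therefore equal
\[
n_-\sum_iq_i\Big(\log(q_i+1/n_-)+\tfrac12\log N\Big)^2 .
\]
If $q_i\ge1/(N\log^3N)$, the squared factor is at most $(\frac12\log N+3\log\log N)^2$. Each remaining summand is at most $q_i(|\log q_i|+\log N)^2\le C/(N\log N)$. The total is thus at most $(\frac14+o(1))n\log^2N$.

By independence of the counts and Minkowski's inequality,
\begin{align*}
\sqrt{\Var{\Sigma}}&\le C\eta N\log^2N+C\sqrt{N+n}+\big(\tfrac12+o(1)\big)\sqrt n\log N\\
&=o(N/\log N)+\big(\tfrac12+o(1)\big)\sqrt n\log N .
\end{align*}
Add the squared bias to the variance, divide by $n_-^2$, and let $\delta\downarrow0$.

\emph{Lower bound.} By passing to subsequences, we may treat $n\le N^3$ and $n>N^3$ separately. Suppose first that $n\le N^3$. Put $\tau:=\tau_+$, $K:=\lfloor N/\log N\rfloor$ and $N_1:=N-K-1$. Let $J$ be a fair bit. Independently, let $v$ have density proportional to $\cos^2(\pi(v-\frac12)/(2\delta))$ on $[\frac12-\delta,\frac12+\delta]$.

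Set $Y_j:=U_j/\tau$. Given $J$, let the first $N_1$ rates $\Theta_i$ be independent padded copies of $Y_J^2$. Give each of the next $K$ categories the rate $n_+(1-v)/K$, and give the last category the rate $n_+v$. The total rate is at least $n_+$. By Lemma~\ref{lem:poisson}(ii), it suffices to bound the Bayes risk of estimating $\Ent(\bQ)$ from the Poisson counts, where $\bQ$ is the normalized rate vector.

Define $W_i:=\tau^2\Theta_i$ and
\[
\rho:=\frac{N_1}{n_+\tau^2}\sim\frac1{4c_N},\qquad
s:=\frac\rho{N_1}\sum_{i\le N_1}W_i,\qquad
t:=\frac\rho{N_1}\sum_{i\le N_1}W_i\log W_i .
\]
Let $h_K(v):=-v\log v-(1-v)\log(1-v)+(1-v)\log K$. Direct substitution gives
\[
\Ent(\bQ)=\Psi_v(s,t):=\frac{h_K(v)+s\log(n_+\tau^2)-t}{1+s}+\log(1+s).
\]
The variables $U_0,U_1$ have the same second moment, because their characteristic functions agree near zero. Put $\bar s:=\rho\,\ex{U_0^2}$ and $t_j:=\rho\,\ex{f(U_j)}$. The fourth moment of $\tau^2\Theta_*$ is at most $C\log^8N$. Hence padding shifts the means of $W_i$ and $W_i\log W_i$ by $O(\eta\log^8N)$ and leaves their variances bounded. In the $L^2$ norm of the prior,
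\[
\|s-\bar s\|_2+\|t-t_J\|_2=o(\rho/\log N).
\]
For $s\ge0$ we have $|\partial_t\Psi_v(s,t)|\le1$ and, since $n\le N^3$, $|\partial_s\Psi_v(s,t_J)|\le C\log N$. Therefore
\begin{align}
\label{eq:ent-approx}
\big\|\Ent(\bQ)-\Psi_v(\bar s,t_J)\big\|_2=o(\rho).
\end{align}

Up to a known additive constant, $\Psi_v(\bar s,t_J)$ equals $(h_K(v)-t_J)/(1+\bar s)$, and $\bar s\to0$. The parameters $v$ and $J$ are independent and govern disjoint sets of counts, so they are independent under the posterior. The Bayes risk for $h_K(v)-t_J$ is thus the sum of the Bayes risks for $h_K(v)$ and for $t_J$. By Lemma~\ref{lem:padded}(i), the Bayes risk for $t_J$ is at least
\[
(1-o(1))\frac{(t_1-t_0)^2}4\ge(1-o(1))\frac{(\gamma-\delta/8)^2}{c_N^2}.
\]
The van Trees inequality \cite{GL} bounds the Bayes risk for $h_K(v)$ from below by
\[
\frac{\ex{h_K'(v)}^2}{\ex{I(v)}+I_0}.
\]
Here $I(v)=n_+/(v(1-v))$ is the Fisher information of the counts, and $I_0=\pi^2/\delta^2$ is that of the prior. By symmetry $\ex{h_K'(v)}=-\log K$, so this bound is at least $(\frac14-\delta^2-o(1))\log^2N/n$. Add the two bounds, apply \eqref{eq:ent-approx} and the triangle inequality in $L^2$, and let $\delta\downarrow0$.

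If $n>N^3$, then $c_N^{-2}=o(\log^2N/n)$. Set the first $N_1$ rates to zero. Then $\Ent(\bQ)=h_K(v)$, and the van Trees bound alone suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

\begin{proof}
\emph{Upper bound.} Choose $\omega,\delta>0$ with $\omega+2\delta<2\sqrt c$. The function
\[
h(x):=(2-x)\cos\big(\omega\sqrt{x-1}\big)-2\sqrt{x-1}\,\sin\big(\omega\sqrt{x-1}\big)
\]
is entire, and $h(0)=2e^\omega$. Since $(2-x)^2+4(x-1)=x^2$, we have $|h(x)|\le x$ for $x\ge1$. Put
\[
g(x):=1-\frac{e^{-\omega}}2\,h(x)\Big(\frac{\sin(\delta\sqrt x)}{\delta\sqrt x}\Big)^2 .
\]
Then $g$ is bounded on $[0,\infty)$, $g(0)=0$, and $|g(x)-1|\le\frac12e^{-\omega}x$ for $x\ge1$. The even function $G(y):=g(Ny^2/n_-)$ has type at most $(\omega+2\delta)\sqrt{N/n_-}$, which is below $\tau_-$ for large $N$. Let $w$ be its weights. By Lemma~\ref{lem:weights}, $N^{-1}\sum_iw_{\tilde O_i}$ has variance at most $C\eta^2\log^4N\to0$. Its absolute bias as an estimator of $\Supp(\bq)$ is at most
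\[
\frac1N\sum_i\frac{e^{-\omega}}2\,Nq_i=\frac{e^{-\omega}}2 .
\]
Let $\omega\uparrow2\sqrt c$.

\emph{Lower bound.} Fix $s>1$, and take the two sides of the relation in Lemma~\ref{lem:explicit}, with $sc$ in place of $c$. Their common total mass is at most one. Push both forward by $x\mapsto sx$, multiply them by $1/s$, and add equal masses at zero to obtain probability measures $\mu_0,\mu_1$. These have mean one and are supported on $\{0\}\cup[s,\infty)$. Moreover,
\[
\mu_0\sim_c\mu_1,\qquad \mu_1(\{0\})-\mu_0(\{0\})=e^{-2\sqrt{sc}}/s .
\]
Consider the vectors $\bQ^j$ built for this pair in Section~\ref{sec:proof-resolution}. For large $N$ every nonzero rate is at least $s\lambda$, because $\Theta_*\ge T_+/4$ and $\Theta_N^j\ge\sqrt N\lambda$. As $S^j/(N\lambda)\to1$, the nonzero entries of $\bQ^j$ are all at least $1/N$ with probability tending to one. Also, $\Supp(\bQ^j)\to1-\mu_j(\{0\})$ in probability. Apply Lemma~\ref{lem:two}(ii) and let $s\downarrow1$.

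The formula for the sample size follows by monotonicity in $n$.
\end{proof}

\section{Proof of technical lemmas}
\label{sec:technical}

We fix two real even Schwartz functions with spectrum in $[-1,1]$. The first, $V$, satisfies $\hat V=1$ on $[-\frac12,\frac12]$. Thus $\int V=1$, and all higher moments of $V$ vanish. The second, $\Gamma$, is the square of the characteristic function of a smooth even density supported in $[-\frac12,\frac12]$. Thus $0\le\Gamma\le1=\Gamma(0)$.

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
By \eqref{eq:weights} and Leibniz's rule,
\begin{align}
\label{eq:gen}
e^xg(x)=\sum_{m\ge0}w_m\frac{x^m}{m!},\qquad x\in\mathbb C .
\end{align}
Taking $x=y^2$ gives $\ex{w_X}=G(y)$. For the variance, we may assume that $y>0$ and, after subtracting a constant, that $G(y)=0$.

Let $\zeta$ have density $\pi^{-1}e^{-|\zeta|^2}$ on $\mathbb C$, so that $\ex{|\zeta|^{2m}}=m!$. Apply Parseval's identity on circles to \eqref{eq:gen}, and then shift the variable of integration by $y$:
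\begin{align}
\label{eq:bargmann}
\ex{w_X^2}=e^{-y^2}\sum_mw_m^2\frac{y^{2m}}{m!}=e^{-y^2}\,\ex{|e^{y\zeta}g(y\zeta)|^2}=\ex{|g(y(y+\zeta))|^2}.
\end{align}
Let $z$ be a square root of $y(y+\zeta)$ with $\Re z\ge0$, so that $g(y(y+\zeta))=G(z)$. Then
\[
2(\Im z)^2=y|y+\zeta|-y^2-y\Re\zeta\le\frac{y^2+|y+\zeta|^2}2-y^2-y\Re\zeta=\frac{|\zeta|^2}2 .
\]
Hence $|\Im z|\le|\zeta|/2$. Also, $|z-y|=y|\zeta|/|z+y|\le|\zeta|$.

Apply \eqref{eq:PL} to $G(z)/(z-y+i)^3$ in the upper half-plane and to $G(z)/(z-y-i)^3$ in the lower one. Both functions are bounded by $2^{3/2}L$ on $\reals$. We get
\[
|G(z)|\le2^{3/2}L(1+|z-y|)^3e^{2\sqrt T|\Im z|}\le2^{3/2}L(1+|\zeta|)^3e^{\sqrt T|\zeta|}.
\]
Inserting this in \eqref{eq:bargmann} and passing to polar coordinates,
\[
\ex{w_X^2}\le8L^2e^T\int_0^\infty2u(1+u)^6e^{-(u-\sqrt T)^2}\dd u\le CL^2T^4e^T. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hiding}}

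\begin{proof}
Let $p_m(z):=e^{-z^2}z^{2m}/m!$, so that $P_j(m)=\ex{p_m(Y_j)}$. For real $y$, define
\[
h_m(y):=\tfrac12\big(p_m(y+ib)+p_m(y-ib)\big).
\]
Shifting contours gives $\hat h_m(\xi)=\cosh(b\xi)\hat p_m(\xi)$. The modulus of $p_m$ off the real axis is again a multiple of a Poisson probability:
\begin{align}
\label{eq:modulus}
|h_m(y)|\le e^{-y^2+b^2}\frac{(y^2+b^2)^m}{m!}=e^{T/2}\,p_m\Big(\sqrt{y^2+b^2}\Big),
\end{align}
where we used $2b^2=T/2$.

Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Define an even Schwartz function $\kappa$ by
\[
\hat\kappa(u):=\frac{\chi(|u|-T)}{\cosh u}.
\]
The function $\hat\kappa$ and its first twenty derivatives have $L^1$ norms at most $Ce^{-T}$. Integration by parts gives
\begin{align}
\label{eq:kernel}
|\kappa(x)|\le Ce^{-T}(1+|x|)^{-20}.
\end{align}
Set $\tilde p_m(y):=\int h_m(y+bx)\kappa(x)\dd x$. Its Fourier transform is $\hat p_m(\xi)\chi(b|\xi|-T)$, which equals $\hat p_m(\xi)$ for $|\xi|\ge T/b=2\sqrt T$. So $p_m-\tilde p_m$ is a Schwartz function with spectrum in $[-2\sqrt T,2\sqrt T]$. By Fourier inversion, it has the same expectation at $Y_0$ as at $Y_1$. Using \eqref{eq:modulus} and \eqref{eq:kernel}, we conclude that
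\begin{align*}
|P_1(m)-P_0(m)|&=\big|\ex{\tilde p_m(Y_1)}-\ex{\tilde p_m(Y_0)}\big|\le2\,\ex{|\tilde p_m(Y)|}\\
&\le Ce^{-T}\ex{|h_m(Y+bZ)|}\le Ce^{-T/2}P_*(m). \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
Since $f$ grows polynomially, the Paley--Wiener theorem shows that $G_0:=f*V$ belongs to $\Ecal_1$. Let $f_0:=f-G_0$, a continuous even function. For $|y|\ge1$, the vanishing moments of $V$ give
\[
f_0(y)=-\int\Big(f(y-x)-f(y)+xf'(y)-\frac{x^2}2f''(y)\Big)V(x)\dd x .
\]
For $|x|\le|y|/2$ the expression in parentheses is at most $C|x|^3/|y|$ in absolute value. The range $|x|>|y|/2$ contributes less than any power of $1/|y|$. Hence $f_0(y)=O(1/|y|)$, and $A(f)<\infty$.

If $A(f)$ were zero, $f_0$ would be a uniform limit on $\reals$ of bounded members of $\Ecal_1$. By \eqref{eq:PL} these would converge locally uniformly in $\mathbb C$, making $f$ analytic at the origin. Thus $A(f)>0$.

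For $0<t<1$, define $J_th(y):=\Gamma(ty)h((1-t)y)$. The operator $J_t$ does not increase the supremum norm on $\reals$, and it maps $\Ecal_1$ into itself. Since $f_0\in C_0(\reals)$, we have $J_tf_0\to f_0$ uniformly as $t\downarrow0$.

(i) Choose $G_1\in\Ecal_1$ with $\|f_0-G_1\|_\infty\le A(f)+\delta/2$. Replacing $G_1$ by its even part, we may take it even. Put $G:=G_0+J_tG_1$. For small $t$,
\[
\|f-G\|_\infty\le\|f_0-J_tf_0\|_\infty+\|f_0-G_1\|_\infty\le A(f)+\delta .
\]
As $G_1$ is bounded on $\reals$, $J_tG_1$ decays rapidly. Hence $f-G=f_0-J_tG_1=O(1/|y|)$.

(ii) In $C_0(\reals)$, the distance from $f_0$ to the space of real Schwartz functions with spectrum in $[-1,1]$ is at least $A(f)$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ with $|\nu|(\reals)\le1$ that annihilates this space and satisfies $\int f_0\dd\nu\ge A(f)$. In particular, $\hat\nu=0$ on $[-1,1]$. We may take $\nu$ even.

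Define $\nu_t$ by $\int h\dd\nu_t:=\int J_th\dd\nu$. Then $\nu_t$ is even, $|\nu_t|(\reals)\le1$, and $|\nu_t|$ has finite moments of all orders. For $|\xi|\le1$, the operator $J_t$ maps $y\mapsto e^{i\xi y}$ to a Schwartz function with spectrum in $[-1,1]$. So $\hat\nu_t=0$ on $[-1,1]$. Consequently $V*\nu_t=0$, and Fubini's theorem gives $\int G_0\dd\nu_t=0$. For small $t$, it follows that
\[
\int f\dd\nu_t=\int J_tf_0\dd\nu\ge A(f)-\delta/2 .
\]
The positive and negative parts of $\nu_t$ have equal mass, at most $1/2$. Complete $2\nu_t^+$ and $2\nu_t^-$ to probability measures by adding equal atoms at zero. These are the laws of $U_1$ and $U_0$, respectively.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explicit}}

\begin{proof}
Let $\omega:=2\sqrt c$, and consider the entire functions
\[
\mathsf S(v):=\frac{(1+iv)^2e^{i\omega v}-(1-iv)^2e^{-i\omega v}}{2i},\qquad
\mathsf C(v):=\frac{(1+iv)^2e^{i\omega v}+(1-iv)^2e^{-i\omega v}}{2}.
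\]
Off the real axis the two terms in $\mathsf S$ have different moduli, so $\mathsf S$ has only real zeros. For real $v$,
\[
\mathsf C(v)+i\mathsf S(v)=(1+v^2)e^{i\vartheta(v)},\qquad \vartheta(v):=\omega v+2\arctan v .
\]
The zeros of $\mathsf S$ are therefore the points $v_k$ with $\vartheta(v_k)=k\pi$, $k\in\mathbb Z$. Put
\[
x_k:=1+v_k^2,\qquad a_k:=\frac2{x_k^2\,\vartheta'(v_k)}>0 .
\]
Then $\mathsf S'(v_k)=(-1)^kx_k\vartheta'(v_k)$ and $\mathsf C(v_k)=(-1)^kx_k$. Also, $2i\mathsf S(i)=-4e^\omega$ and $\mathsf C(i)=2e^\omega$. Since $v_k=k\pi/\omega+O(1)$ and $\vartheta'\ge\omega$, the series $\sum_ka_kx_k$ converges.

Let $F$ be even and entire, with $|F(v)|\le C(1+|v|^2)e^{\omega|\Im v|}$. For large $|v|$,
\[
\mathsf S(v)=-v^2\sin(\omega v)+O\big(|v|e^{\omega|\Im v|}\big).
\]
On the circles $|v|=(l+\frac12)\pi/\omega$, $l\in\mathbb N$, the ratio $|\sin(\omega v)|/e^{\omega|\Im v|}$ is bounded below uniformly in $l$. On these circles $F(v)/((1+v^2)\mathsf S(v))=O(|v|^{-2})$ as $l\to\infty$, so the residues of this function sum to zero. The residue at $v_k$ is $\frac12(-1)^ka_kF(v_k)$. The residue at each of $\pm i$ is $-\frac14e^{-\omega}F(i)$. Hence
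\begin{align}
\label{eq:quadrature}
\sum_{k\in\mathbb Z}(-1)^ka_kF(v_k)=e^{-\omega}F(i).
\end{align}

Define $\sigma_0:=\sum_{k\text{ even}}a_k\delta_{x_k}$ and $\sigma_1:=\sum_{k\text{ odd}}a_k\delta_{x_k}$. For $0\le\xi\le\omega$, the function $F(v)=\cos(\xi\sqrt{1+v^2})$ is admissible by \eqref{eq:PL}. For these choices, \eqref{eq:quadrature} says that $\sigma_0\sim_c\sigma_1+e^{-\omega}\delta_0$. In particular, $\sigma_0$ and $\sigma_1$ have the same first moment. The choice $F=\mathsf C$ gives $\sum_ka_kx_k=2$, so this moment is one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strict}}

\begin{proof}
\emph{Finiteness.} Suppose that pairs as in \eqref{eq:cstar} exist for arbitrarily large $c$. By compactness, a subsequence converges to a pair with $D(\mu_0)\le\epsilon_0<\epsilon_1\le D(\mu_1)$ and $\varphi_{\mu_0}\equiv\varphi_{\mu_1}$. But $\varphi_\mu$ is the characteristic function of $\pm\sqrt X$ for $X\sim\mu$, so it determines $\mu$. This is a contradiction.

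\emph{Positivity.} Choose $s\in(1-\epsilon_0/2,1)$, and then $L>1$ with $2(1-s/L)>\epsilon_1$. The measures
\[
\alpha_0:=\delta_s,\qquad \alpha_1:=(1-s/L)\delta_0+(s/L)\delta_L
\]
both have mean $s<1$, and they satisfy $D(\alpha_0)<\epsilon_0$ and $D(\alpha_1)>\epsilon_1$. Let $\nu$ be the law of $\pm\sqrt X$ under $\alpha_1$ minus its law under $\alpha_0$. It has compact support, and its moments of orders $0,1,2,3$ vanish. For $0<t\le1$, put $\kappa_t(y):=\int tV(t(y-z))\dd\nu(z)$. Taylor's theorem gives $|\kappa_t(y)|\le Ct^5(1+t|y|)^{-4}$, and so
\[
\int(1+y^2)|\kappa_t(y)|\dd y\le Ct^2 .
\]
Moreover, $\hat\kappa_t=\hat\nu$ on $[-t/2,t/2]$. Add to $\alpha_0$ the image of $\kappa_t^+(y)\dd y$ under $y\mapsto y^2$, and add to $\alpha_1$ the image of $\kappa_t^-(y)\dd y$. The resulting measures are related by $\sim_c$ with $c=t^2/16$. For small $t$, their normalizations lie in $\Mcal$ and satisfy the constraints in \eqref{eq:cstar}. Hence $c^*>0$.

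\emph{Strict inequalities.} Let $c<c^*$. There are $c'>c$ and $\mu_0,\mu_1\in\Mcal$ with $\mu_0\sim_{c'}\mu_1$, $D(\mu_0)\le\epsilon_0$ and $D(\mu_1)\ge\epsilon_1$. Suppose that no pair as in the lemma exists at level $c$. Consider the points
\[
\Big(\epsilon_0-D(\alpha_0),\ D(\alpha_1)-\epsilon_1,\ 1-\int x\dd\alpha_0\Big)\in\reals^3,
\]
where $\alpha_0\sim_c\alpha_1$ now range over probability measures with finite means. These points form a convex set that misses the open positive orthant. Thus some nonzero vector $(k_0,k_1,k_2)$ with nonnegative entries has a nonpositive inner product with all of them. Put $h(x):=2(1-x)_+$ and $a:=k_1\epsilon_1-k_0\epsilon_0-k_2$. The separation reads
\begin{align}
\label{eq:lagrange}
\Lambda(\alpha_0,\alpha_1):=\int k_1h\dd\alpha_1-\int(k_0h+k_2x+a)\dd\alpha_0\le0 .
\end{align}
By homogeneity, \eqref{eq:lagrange} holds for all finite measures $\alpha_0\sim_c\alpha_1$ with finite first moments. The point associated with $(\mu_0,\mu_1)$ has nonnegative coordinates, so $\Lambda(\mu_0,\mu_1)=0$. The choice $\alpha_0=\alpha_1=\delta_1$ gives $k_2+a\ge0$.

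We claim that
\begin{align}
\label{eq:positive}
k_2x+a>0\qquad\text{for all }x>1 .
\end{align}
Otherwise $k_2=a=0$. Then $k_1\epsilon_1=k_0\epsilon_0$, and both $k_0$ and $k_1$ are positive. For the pair in Lemma~\ref{lem:explicit} this gives $\Lambda=2k_1e^{-2\sqrt c}>0$, contrary to \eqref{eq:lagrange}.

We now use the spare bandwidth $t:=2\sqrt{c'}-2\sqrt c$. Let $\Gamma_+$ be the convolution of $\Gamma$ with a centered Gaussian density. It is a strictly positive even Schwartz function with spectrum in $[-1,1]$. For $l=0,1,\ldots$, the function $\phi_l(x):=x^l\Gamma_+(t\sqrt x)$ is bounded. For $0\le\xi\le2\sqrt c$, the map $y\mapsto\phi_l(y^2)\cos(\xi y)$ is an even Schwartz function with spectrum in $[-2\sqrt{c'},2\sqrt{c'}]$. By Fourier inversion,
\begin{align}
\label{eq:multiply}
\phi_l\mu_0\sim_c\phi_l\mu_1 .
\end{align}
Hence \eqref{eq:lagrange} applies to the pair $(1+u\phi_l)\mu_0$, $(1+u\phi_l)\mu_1$ for small $u$ of either sign. Since $\Lambda(\mu_0,\mu_1)=0$, we get $\Lambda(\phi_l\mu_0,\phi_l\mu_1)=0$ for all $l$. The integrals over $[0,1]$ in this identity are bounded uniformly in $l$. Therefore
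\[
\sup_l\int_{(1,\infty)}x^l\,\Gamma_+(t\sqrt x)\,(k_2x+a)\dd\mu_0(x)<\infty .
\]
By \eqref{eq:positive} and monotone convergence, $\mu_0$ is supported on $[0,1]$.

Finally, \eqref{eq:multiply} at $\xi=0$ gives $\int\phi_l\dd\mu_1=\int\phi_l\dd\mu_0$ for all $l$. The right side is bounded in $l$, so $\mu_1$ is also supported on $[0,1]$. The measures $\phi_0\mu_0$ and $\phi_0\mu_1$ on $[0,1]$ then have the same moments, and so they coincide. Thus $\mu_0=\mu_1$, which contradicts $D(\mu_0)<D(\mu_1)$.
\end{proof}

\end{document}
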